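# Optimal Regret for Learning When to Automate: $\sqrt{KT}$ on Every Instance and $\log T$ on Almost Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the human-AI service system of Montanari, Scarsini and Perchet, in which $T$ tasks of $K$ types pass through a costly chatbot and, if unresolved, wait for a human agent. Their `UCB-DPP` policy has regret $\mathcal O(K\sqrt{T\log T})$ when the horizon is known, the system is strictly stabilizable, and the terminal backlog weights $r_k$ are large enough. We propose `MOSS-PD`, a primal-dual policy that needs none of these conditions. Its regret is at most $44\,r_{\max}\sqrt{KT}$ on every instance and at every horizon. The same policy has regret $\mathcal O(\log T)$ outside an explicit set of instances of measure zero. We prove matching lower bounds for both rates against the optimal dynamic policy, on instances that satisfy all the original assumptions.

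## 1 Introduction

A platform that places a chatbot in front of a human agent pays for automation now to avoid congestion later. If it does not know how well either of them handles each kind of request, it must also pay to find out. How large does this second cost have to be?

We answer this question in the model of Montanari, Scarsini and Perchet [1]. In each of $T$ slots, a task of one of $K$ types arrives. The controller decides how much to spend on the chatbot and which queue the human serves. It pays for its spending and for the tasks left at the end. The main result of [1], their Theorem 2, bounds the regret of `UCB-DPP`, an optimistic Drift-Plus-Penalty (DPP) policy, by $\mathcal O(K\sqrt{T\log T})$. No lower bound on the regret is given there.

### 1.1 Motivation

That guarantee has three limitations. First, its constant grows with $1/\varepsilon$, where $\varepsilon$ is a stability margin that can never exceed $1/K$. Second, its assumptions involve the unknown parameters, so the platform cannot check them. Third, `UCB-DPP` activates the chatbot only when a weighted queue length reaches $\sqrt T$. It therefore builds a large backlog even on easy instances.

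### 1.2 Contributions

Our first contribution is the `MOSS-PD` policy. It does not use the horizon, and its regret is at most
$$44\,\|r\|_2\sqrt T\le 44\,r_{\max}\sqrt{KT}$$
on every instance, including critically loaded and overloaded ones (Theorem 1). With the weights treated as constants, as in [1], this gains a factor $\sqrt{K\log T}$ and removes all dependence on $\varepsilon$.

Our second contribution is that the same policy has regret $\mathcal O(\log T)$ whenever the static dual problem has a unique solution and the chatbot is not perfect on any type (Theorem 2). This covers almost every instance and allows ties between types.

Our third contribution is that neither rate can be improved (Theorem 3). The minimax regret is $\Theta(r_{\max}\sqrt{KT})$. The lower bounds $\Omega(\sqrt{KT})$ and $\Omega(\log T)$ hold even under the assumptions of [1].

### 1.3 Related Work

**Human-AI service systems.** The model and the duality argument behind its static benchmark are from [1]. We know of no other regret bound for it. Lykouris and Weng [2] and Saketos et al. [3] study learning to defer to congested reviewers. The latter obtain logarithmic and $\widetilde{\mathcal O}(\sqrt{KT})$ regret, with lower bounds, in a different model with one finite buffer, holding costs and no scheduling decision.

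**Queueing control and dual methods.** Chadaga and Modiano [4] combine DPP with optimism to learn transmission costs. Huang and Neely [5] show that DPP backlogs are attracted to the scaled optimal multiplier when the dual is polyhedral. Gao et al. [6] obtain $\mathcal O(\log T)$ regret for first-order online linear programming with finite support and a unique dual solution. They assume a known horizon, use a separate learning phase, and observe rewards and consumptions before deciding. We borrow the attraction principle of [5, 6]. Here it must work with a single step-size schedule, bandit feedback and queues that can empty.

**Online learning and bandits.** Our indices are a weighted version of MOSS [7] in its anytime form [8], and their basic analysis follows [9, Chapter 9]. Prices follow online gradient descent [10], as in online allocation [11]. Pairing optimistic estimates with an online dual learner follows Agrawal and Devanur [12]. Guarantees for gradient descent on subintervals are used in a related way in [13]. Logarithmic regret for bandits with knapsacks under non-degeneracy conditions appears in [14, 15]. Our lower bounds use Assouad's method [16] and the change of measure of Lai and Robbins [17].

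## 2 The Model

We recall the model of [1]. An instance is $\theta=(\lambda,p,\mu)$, where $\lambda$ is a positive probability vector on $[K]$ and $p_k,\mu_k\in(0,1]$. All three vectors are unknown. The task types $X_1,X_2,\dots$ are i.i.d. with law $\lambda$.

**Chatbot and human service.** After seeing $X_t$, the controller chooses $c_t\in[0,1]$ and $a_t\in[K]$. With probability $p_{X_t}c_t$ the chatbot resolves the task, and otherwise the task joins queue $X_t$. If queue $a_t$ was nonempty at the start of the slot, one of its tasks is completed with probability $\mu_{a_t}$, independently of the chatbot. If it was empty, we call the slot *idle*.

**Queue dynamics.** Let $A_{t,k}$ and $D_{t,k}$ indicate an arrival to and a departure from queue $k$. Then
$$Q_{1,k}=0,\qquad Q_{t+1,k}=Q_{t,k}+A_{t,k}-D_{t,k}.$$
We write $\mathcal F_t$ for the history through slot $t$, and $I_k(T)$ for the number of idle slots $t\le T$ with $a_t=k$. Norms are Euclidean.

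### 2.1 Cost Objective and Regret

Given known weights $r_k>0$, with $r_{\max}=\max_kr_k$, the cost and regret of a policy are
$$C_T=\sum_{t=1}^Tc_t+\sum_{k=1}^Kr_kQ_{T+1,k},\qquad R_T=\mathbb E[C_T]-\inf_\pi\mathbb E[C_T^\pi].$$
The infimum is over all non-anticipating policies, which may depend on $\theta$ and $T$.

### 2.2 Lower Bound via a Static Optimization Problem

For prices $y\in\mathbb R_+^K$, define
$$\ell(k,c,a;y)=c+y_k(1-p_kc)-y_a\mu_a,$$
$$\phi(k;y)=\min_{c,a}\ell(k,c,a;y)=y_k-(p_ky_k-1)^+-\max_j\mu_jy_j,\qquad g(y)=\sum_k\lambda_k\phi(k;y).$$
These functions are $\sqrt2$-Lipschitz in $y$. Let $\mathcal Y=\prod_k[0,r_k]$ and $g^*=\max_{\mathcal Y}g$.

The static program of [1] minimizes $\sum_k\lambda_kc_k$ over $c\in[0,1]^K$ and probability vectors $\rho$, subject to $\lambda_k(1-p_kc_k)\le\mu_k\rho_k$ for all $k$. Its dual maximizes $g$ over $\mathbb R^K_+$. The regret bound of [1] uses two assumptions, the second through their Theorem 1.

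- **(A1)** Some $(c,\rho)$ satisfies all $K$ constraints with a margin $\varepsilon>0$.
- **(A2)** The program is feasible, and some maximizer of $g$ over $\mathbb R_+^K$ lies in $\mathcal Y$.

We assume neither, and use $g^*$ as the benchmark. Let $\sigma_t(y)=\ell(X_t,c_t,a_t;y)-\phi(X_t;y)\ge0$.

**Lemma 1 (Cost identity).** *For every policy and every $y\in\mathbb R_+^K$,*
$$\mathbb E[C_T]=Tg(y)+\sum_{t=1}^T\mathbb E[\sigma_t(y)]+\sum_k\mu_ky_k\,\mathbb E[I_k(T)]+\sum_k(r_k-y_k)\,\mathbb E[Q_{T+1,k}].$$
*In particular, $\mathbb E[C_T]\ge Tg^*$ for every policy, so $0\le R_T\le\mathbb E[C_T]-Tg^*$.*

We call an instance *regular* if $p_k<1$ for all $k$ and $g$ has a unique maximizer $y^*$ on $\mathcal Y$.

**Proposition 1.** *Suppose that $p_k<1$ for all $k$ and that*
$$\sum_k\frac{\lambda_ks_k}{\mu_k}\ne1\qquad\text{for every } s\in\prod_k\{0,\,1-p_k,\,1\}.$$
*Then the instance is regular for every choice of weights.*

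For fixed $(\lambda,p)$, the displayed condition excludes only finitely many hypersurfaces of vectors $\mu$. Hence almost every instance is regular. Appendix A contains the proofs for this section.

## 3 `MOSS-PD` Policy

**Estimation of $p$ and $\mu$.** Each type $k$ has two *streams* of Bernoulli observations. The chatbot stream has mean $p_k$ and is sampled when $X_t=k$ and $c_t=1$. The service stream has mean $\mu_k$ and is sampled when $a_t=k$ and the slot is not idle.

Consider a stream of type $k$ with mean $x$. Let $n_t$ be its number of samples before slot $t$, and let $\hat x_n$ be the average of its first $n$ samples. Its index is $\bar x_t=1$ if $n_t=0$, and otherwise
$$\bar x_t=\min\{1,\ \hat x_{n_t}+2b(n_t,w_kt)\},\qquad b(n,h)=\sqrt{\frac{\log^+(h/n)}{n}},\qquad w_k=\frac{r_k^2}{\|r\|^2}.$$
Here $\log^+=\max\{\log,0\}$. We denote the two indices of type $k$ by $\bar p_{t,k}$ and $\bar\mu_{t,k}$.

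**Primal-dual principle.** The policy keeps a price vector $y_t\in\mathcal Y$, starting from $y_1=0$. In slot $t$ it proceeds as follows.

1. Choose
$$c_t=\mathbf 1\{\bar p_{t,X_t}\,y_{t,X_t}>1\},\qquad a_t\in\arg\max_k\bar\mu_{t,k}\,y_{t,k},$$
breaking ties by a fixed rule.
2. Observe the outcomes and set
$$\xi_{t,k}=A_{t,k}-D_{t,k}-\bar\mu_{t,k}\mathbf 1\{a_t=k,\ Q_{t,k}=0\}.$$
3. Let $y_{t+1}$ be the projection of $y_t+\eta_t\xi_t$ onto $\mathcal Y$, where $\eta_t=\|r\|/\sqrt t$.

The last term of $\xi_{t,k}$ credits an idle slot with its estimated service. This lets prices stay near their optimal values while the queues are short. Note that $|\xi_{t,k}|\le1$ and $\|\xi_t\|^2\le2$.

The action $(c_t,a_t)$ minimizes $\Psi_t(c,a;y_t)$, where
$$\Psi_t(c,a;y)=c+y_{X_t}(1-\bar p_{t,X_t}c)-y_a\bar\mu_{t,a}.$$
We abbreviate $\Psi_t(y)=\Psi_t(c_t,a_t;y)$. Let $\omega_{t,k}$ be the sum of $\bar x_t-x$ over the streams of type $k$ sampled in slot $t$. For every $\mathcal F_{t-1}$-measurable $y$, the definition of $\xi_t$ gives
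$$\mathbb E[c_t+\langle y,\xi_t\rangle\mid\mathcal F_{t-1},X_t]=\Psi_t(y)+\langle y,\omega_t\rangle.\tag{1}$$

As usual, we regard each stream as an infinite i.i.d. sequence drawn in advance. Define
$$L(h)=\sup_{n\ge1}\big(|\hat x_n-x|-b(n,h)\big)^+,$$
which is nonincreasing in $h$.

**Lemma 2 (Indices).** *Every stream of type $k$ has the following properties.*

*(a) For $h,z>0$, we have $\mathbb P(L(h)>z)\le8/(hz^2)$ and $\mathbb E[L(h)]\le6/\sqrt h$.*

*(b) We have $\bar x_t-x\ge-L(w_kt)$. If $n_t\ge1$, then also $\bar x_t-x\le3b(n_t,w_kt)+L(w_kt)$.*

*(c) If $m\le u\le t\le8m$, then $\bar x_t-x\le6(\bar x_u-x)^++7L(w_km)+9/\sqrt{w_km}$.*

Part (c) says that an index with little overestimation cannot soon acquire much more, even if the stream has few samples. It is the reason for doubling the bonus. The proof is in Appendix B.

## 4 Regret Bounds

Taking $y=y_t$ in (1) and summing over $t$ gives an exact decomposition.

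**Lemma 3 (Regret decomposition).** *Under `MOSS-PD`, $\mathbb E[C_T]-Tg^*=R_1(T)+R_2(T)+R_3(T)$, where*

- $R_1(T)=\mathbb E\big[\sum_{t\le T}\Psi_t(y_t)\big]-Tg^*$,
- $R_2(T)=\mathbb E\big[\sum_{t\le T}\langle y_t,\omega_t\rangle\big]$,
- $R_3(T)=\mathbb E\big[\sum_kr_kQ_{T+1,k}-\sum_{t\le T}\langle y_t,\xi_t\rangle\big]$.

**Control of the estimation errors.** The first term is caused by indices that are too small, and the second by indices that are too large. Since prices are bounded, neither requires a backlog estimate.

**Proposition 2.** *$R_1(T)\le24\|r\|\sqrt T$ and $R_2(T)\le16\|r\|\sqrt T$.*

**Control of the terminal backlog.** We split the history of each queue at its last idle slot and apply the gradient-descent inequality to both parts.

**Proposition 3.** *$R_3(T)\le4\|r\|\sqrt T$.*

**Worst-case regret bound.** Lemmas 1 and 3 and the two propositions give our first main result.

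**Theorem 1.** *For every instance, all positive weights and every $T\ge1$, `MOSS-PD` satisfies*
$$R_T\le\mathbb E[C_T]-Tg^*\le44\,\|r\|\sqrt T\le44\,r_{\max}\sqrt{KT}.$$

**Control of the prices.** On a regular instance, let $d_t=\|y_t-y^*\|$.

**Proposition 4.** *On a regular instance,*
$$\sum_{t\le T}\mathbb E[d_t]=\mathcal O(\sqrt T),\qquad\mathbb E\Big[\max_{t\le T}\sqrt t\,d_t\Big]=\mathcal O(\log T).$$

**Logarithmic regret bound.** Away from the boundary of $\mathcal Y$, we have $\xi_t=(y_{t+1}-y_t)/\eta_t$. Summation by parts therefore converts Proposition 4 into bounds on the idleness and backlog terms of Lemma 1.

**Theorem 2.** *For every regular instance there is a constant $\kappa=\kappa(\theta,r)$ such that, for all $T\ge2$, `MOSS-PD` satisfies*
$$R_T\le\mathbb E[C_T]-Tg^*\le\kappa\log T.$$

The mean-rate stability proved in [1] can also be recovered, without (A1).

**Corollary 1.** *Assume (A2), and run `MOSS-PD` with $2r$ in place of $r$. With regret still measured for the weights $r$,*
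$$R_T+\sum_kr_k\,\mathbb E[Q_{T+1,k}]\le88\,\|r\|\sqrt T.$$
*Under the condition of Proposition 1, the left side is $\mathcal O(\log T)$.*

Indeed, under (A2), doubling the box $\mathcal Y$ leaves $g^*$ unchanged. The cost with doubled weights is $C_T+\sum_kr_kQ_{T+1,k}$, and Theorems 1 and 2 apply to it.

**Remark 1.** If (A1) holds but (A2) fails, `UCB-DPP` has linear regret. Its expected terminal backlog is $o(T)$ by [1, Propositions 2 and 3]. Lemma 1 then bounds its expected cost below by $T\max_{\mathbb R_+^K}g-o(T)$, and this maximum exceeds $g^*$. By Theorem 1, the optimal cost is at most $Tg^*+\mathcal O(\sqrt T)$.

Appendix C contains the remaining proofs for this section.

## 5 Matching Lower Bounds

**Theorem 3.** *Let $K\ge2$. Consider any learning policy, possibly randomized and given $T$ and $\lambda$.*

*(a) If all $r_k\ge2$ and $T\ge K$, some regular instance satisfying (A1) and (A2) has*
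$$R_T\ge10^{-5}\sqrt{KT}-8r_{\max}.$$

*(b) If all $r_k=r_{\max}$ and $T\ge K$, some instance has*
$$R_T\ge r_{\max}\big(10^{-5}\sqrt{KT}-1\big).$$

*(c) If all $r_k\ge2$, there are regular instances $\theta,\theta'$ satisfying (A1) and (A2), independent of the policy and of $T$, with the following property. If the regret is $\mathcal O(T^\beta)$ on both, for some $\beta\in[1/2,1)$, then on $\theta$*
$$R_T\ge\frac{1-\beta}{8}\log T-\mathcal O(1).$$

Thus, over all instances and all weights bounded by $r_{\max}$, the minimax regret is $\Theta(r_{\max}\sqrt{KT})$ once $T$ exceeds both $K$ and a universal constant. The proof is in Appendix D.

## 6 Conclusion, Limitations and Open Directions

One horizon-free policy attains the minimax regret of this model and has logarithmic regret on almost every instance. It needs no stability margin and no condition on the backlog weights.

We have not optimized the numerical constants or run simulations. The constant in Theorem 2 must depend on the instance, by Theorem 3(a), and its best value remains open. On non-regular instances we prove only the square-root bound. As in [1], the chatbot response is linear, and service is geometric and preemptive.

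## References

[1] G. Montanari, M. Scarsini, V. Perchet. Learning when to automate: Queue control in human-AI service systems. arXiv:2607.06017, 2026.

[2] T. Lykouris, W. Weng. Learning to defer in congested systems. arXiv:2402.12237, 2024.

[3] V. Saketos, W. Réveillard, A. Proutière, S. Dalleiger, M. Xiao. To defer or not to defer? Online learning with LLMs and congested experts. arXiv:2610.15128, 2026.

[4] S. Chadaga, E. Modiano. Drift plus optimistic penalty: A learning framework for stochastic network optimization with improved regret bounds. arXiv:2509.03762, 2025.

[5] L. Huang, M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. arXiv:0904.3795, 2009.

[6] W. Gao, D. Ge, C. Sun, C. Xue, Y. Ye. Beyond $\mathcal O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761, 2025.

[7] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

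[8] R. Degenne, V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. ICML, 2016.

[9] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[10] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[11] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. arXiv:2011.10124, 2020.

[12] S. Agrawal, N. R. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.

[13] M. Castiglioni, A. Celli, C. Kroer. Online learning under budget and ROI constraints via weak adaptivity. ICML, 2024.

[14] A. Flajolet, P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

[15] R. Kumar, R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. arXiv:2209.12013, 2022.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

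[17] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.

## Appendix A. The Static Optimization Problem

### A.1 Proof of Lemma 1

Given the past, $X_t$ and the action, the expectation of $c_t+\langle y,A_t-D_t\rangle$ is
$$\phi(X_t;y)+\sigma_t(y)+y_{a_t}\mu_{a_t}\mathbf 1\{t\text{ is idle}\}.$$
Take expectations and sum over $t$, using $\sum_{t\le T}(A_t-D_t)=Q_{T+1}$. Adding $\mathbb E\langle r-y,Q_{T+1}\rangle$ to both sides gives the identity. For $y\in\mathcal Y$, its last three terms are nonnegative. $\square$

### A.2 Proof of Proposition 1

The function $f_k(z)=z-(p_kz-1)^+$ is concave and strictly increasing. For $\nu\ge0$, put
$$y_k(\nu)=\min\{r_k,\nu/\mu_k\},\qquad G(\nu)=\sum_k\lambda_kf_k(y_k(\nu))-\nu.$$
The function $G$ is concave, piecewise linear and tends to $-\infty$. Its slopes have the form $\sum_k\lambda_ks_k/\mu_k-1$, so none is zero. Hence $G$ has a unique maximizer $\nu_0$.

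Let $y\in\mathcal Y$ and $\nu=\max_j\mu_jy_j$. Then $y\le y(\nu)$, so $g(y)\le G(\nu)\le G(\nu_0)$. Equality throughout forces $y=y(\nu_0)$. Since $g(y(\nu_0))\ge G(\nu_0)$, this point is the unique maximizer. $\square$

## Appendix B. `MOSS-PD` Policy

### B.1 Proof of Lemma 2

**(a)** Suppose that $|\hat x_n-x|>b(n,h)+z$ for some $n\in[2^j,2^{j+1})$. Then
$$n|\hat x_n-x|\ge v_j:=\sqrt{2^j\log^+(h/2^{j+1})}+2^jz.$$
By Hoeffding's maximal inequality, this has probability at most
$$2e^{-v_j^2/2^j}\le\frac{2^{j+2}}he^{-2^jz^2}\le\frac8h\int_{2^{j-1}}^{2^j}e^{-uz^2}\,du.$$
Summing over $j\ge0$ gives the tail bound. Integrating $\min\{1,8/(hz^2)\}$ gives $\mathbb E[L(h)]\le2\sqrt{8/h}\le6/\sqrt h$.

**(b)** This follows from $|\hat x_n-x|\le b(n,h)+L(h)$ and $x\le1$.

**(c)** If $\bar x_u=1$, then $\bar x_t\le\bar x_u$ and the claim holds. Otherwise $n_u\ge1$ and the index at $u$ is not truncated. With $h=w_km$, it follows that
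$$\bar x_u-x\ge b(n_u,w_ku)-L(w_ku)\ge b(n_u,h)-L(h).$$
If $n\le h/2$, then $\log(8h/n)\le4\log(h/n)$. If $n>h/2$, then $b(n,8h)^2\le2\log(16)/h$. In both cases $b(n,8h)\le2b(n,h)+3/\sqrt h$. Since $b$ is nonincreasing in $n$ and nondecreasing in $h$, part (b) gives
$$\bar x_t-x\le3b(n_u,8h)+L(h)\le6(\bar x_u-x)+7L(h)+9/\sqrt h.\qquad\square$$

## Appendix C. Regret Bounds

### C.1 Proof of Proposition 2

**Bound on $R_1(T)$.** The function
$$\mathcal L(c,\rho;y)=\sum_k\big[\lambda_kc_k+y_k\big(\lambda_k(1-p_kc_k)-\mu_k\rho_k\big)\big]$$
is affine in $(c,\rho)$ and in $y$, and its minimum over $(c,\rho)$ is $g(y)$. By the minimax theorem, some $(c^*,\rho^*)$ satisfies $\mathcal L(c^*,\rho^*;y)\le g^*$ for all $y\in\mathcal Y$.

The choice of action gives $\Psi_t(y_t)\le\sum_a\rho_a^*\Psi_t(c^*_{X_t},a;y_t)$. Therefore
$$\mathbb E[\Psi_t(y_t)\mid\mathcal F_{t-1}]\le g^*+\sum_kr_k\big[\lambda_k(p_k-\bar p_{t,k})^++\rho_k^*(\mu_k-\bar\mu_{t,k})^+\big].$$
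By Lemma 2, each stream of type $k$ has $r_k\mathbb E(x-\bar x_t)^+\le6r_k/\sqrt{w_kt}=6\|r\|/\sqrt t$. Both $\lambda$ and $\rho^*$ sum to one, so
$$R_1(T)\le\sum_{t\le T}12\|r\|/\sqrt t\le24\|r\|\sqrt T.$$

**Bound on $R_2(T)$.** Consider the $K$ chatbot streams. Let $N_k$ be their sample counts after slot $T$, so that $\sum_kN_k\le T$. Put $h_k=w_kT$ and $z_k=h_k^{-1/2}$. The error at the first sample is at most $\mathbf 1\{N_k\ge1\}\le\sqrt{N_k}$. Hence stream $k$ contributes to $\sum_t\langle y_t,\omega_t\rangle$ at most
$$r_k\Big[\sqrt{N_k}+N_kz_k+\sum_{n\ge1}(\hat x_n-x-z_k)^++2\sum_{n\ge1}b(n,h_k)\Big].$$
Hoeffding's inequality and the monotonicity of $b$ give
$$\mathbb E\sum_{n\ge1}(\hat x_n-x-z_k)^+\le\int_{z_k}^\infty\sum_{n\ge1}e^{-2nu^2}du\le\int_{z_k}^\infty\frac{du}{2u^2}=\frac{\sqrt{h_k}}2,$$
$$\sum_{n\ge1}b(n,h_k)\le\int_0^{h_k}\sqrt{\frac{\log(h_k/u)}u}\,du=\sqrt{2\pi h_k}.$$
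Each of $\sum_kr_k\sqrt{N_k}$, $\sum_kr_kN_kz_k$ and $\sum_kr_k\sqrt{h_k}$ is at most $\|r\|\sqrt T$. The expected total is therefore at most $(5/2+2\sqrt{2\pi})\|r\|\sqrt T\le8\|r\|\sqrt T$. The same argument applies to the service streams. $\square$

### C.2 Proof of Proposition 3

Projection is nonexpansive, so for $u\in[0,r_k]$,
$$(u-y_{t,k})\xi_{t,k}\le\frac{(y_{t,k}-u)^2-(y_{t+1,k}-u)^2}{2\eta_t}+\frac{\eta_t\xi_{t,k}^2}2.$$
Since $1/\eta_t$ increases, the first terms on the right sum to at most $r_k^2/(2\eta_T)$ over any subinterval of $[1,T]$.

Let $\tau_k$ be the last idle slot $t\le T$ with $a_t=k$, or $0$ if there is none. Then
$$Q_{\tau_k+1,k}\le\mathbf 1\{\tau_k>0\},\qquad Q_{T+1,k}=Q_{\tau_k+1,k}+\sum_{\tau_k<t\le T}\xi_{t,k}.\tag{2}$$
Take $u=0$ on $[1,\tau_k]$ and $u=r_k$ on $(\tau_k,T]$. This gives
$$r_kQ_{T+1,k}-\sum_{t\le T}y_{t,k}\xi_{t,k}\le r_k\mathbf 1\{\tau_k>0\}+\frac{r_k^2}{\eta_T}+\frac12\sum_{t\le T}\eta_t\xi_{t,k}^2.$$
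Now sum over $k$. At most $T$ types have $\tau_k>0$, so the first terms total at most $\|r\|\sqrt T$ by Cauchy–Schwarz. The second terms total $\|r\|\sqrt T$. The third total at most $\sum_{t\le T}\eta_t\le2\|r\|\sqrt T$. $\square$

### C.3 Localization of the Prices

For the rest of this appendix, fix a regular instance. The letter $\kappa$ denotes constants that depend only on $(\theta,r)$ and may change from line to line.

**Sharpness.** The box $\mathcal Y$ is a finite union of polytopes on which $g$ is affine. Let $\gamma>0$ be the minimum of $(g^*-g(v))/\|v-y^*\|$ over their vertices $v\ne y^*$. By convexity of the norm,
$$g(y)\le g^*-\gamma\|y-y^*\|\qquad\text{for all }y\in\mathcal Y.\tag{3}$$

**Constants.** Put $\nu^*=\max_j\mu_jy_j^*$. Let $\Gamma$ be the smallest nonzero number among
$$|1-p_ky_k^*|,\qquad\nu^*-\mu_ky_k^*,\qquad y_k^*,\qquad r_k-y_k^*\qquad(k\in[K]).$$
Since $c_t\in\{0,1\}$, the value $\sigma_t(y^*)$ is either zero or at least $\Gamma$. Set $\delta=\Gamma/6$ and $\alpha=\frac14\min_k\lambda_k(1-p_k)$, so that $0<\alpha\le1/(4K)$. Fix $\epsilon_0>0$ with
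$$\epsilon_0\le\min\{\gamma/8,\ \min_k\mu_k\},\qquad3r_{\max}\epsilon_0\le\min\{\Gamma/3,\ \gamma\delta/8\}.$$

**Exploratory slots.** Call slot $t$ *exploratory* if it samples a stream with $n_t\le36\epsilon_0^{-2}\log t$. Each such slot increases that stream's count. So there are at most $\kappa\log T$ exploratory slots up to any time $T\ge2$.

**Error levels.** With the first sum running over all $2K$ streams, define
$$\Lambda_t=t^{-1/2}+\sum_{\text{streams}}L(w_kt),\qquad H_m=\Lambda_m+\frac1m\sum_{u=m}^{2m-1}d_u.$$
The sequence $\Lambda_t$ is nonincreasing, and $\mathbb E[\Lambda_t]\le\kappa/\sqrt t$ by Lemma 2(a). Compare the chosen action with a minimizer of $\ell(X_t,\cdot,\cdot;y_t)$. By Lemma 2(b),
$$\Psi_t(y_t)\le\phi(X_t;y_t)+r_{\max}\Lambda_t.\tag{4}$$

**Lemma 4.** *There is $m_0$ such that, for each integer $m\ge m_0$, the following hold for all $t\in[4m,8m]$ on an event $\mathscr G_m$ of probability at least $1-\kappa/m$:*

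1. *$d_t\le\min\{\delta,\ \kappa H_m+\kappa m^{-1/2}\log m\}$;*
2. *$\bar\mu_{t,k}\ge\mu_k/2$ for all $k$;*
3. *$\sigma_t(y^*)=0$, unless $t$ is exploratory.*

*Proof.* Throughout, $m$ is large in terms of $(\theta,r)$.

**The good event.** Set $\zeta_t=0$ if $d_t=0$. Otherwise define $\zeta_t$ by
$$d_t\zeta_t=\big\langle y_t-y^*,\ \xi_t-\mathbb E[\xi_t\mid\mathcal F_{t-1},X_t]\big\rangle+\phi(X_t;y_t)-\phi(X_t;y^*)-g(y_t)+g^*.$$
Then $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0$ and $|\zeta_t|\le4\sqrt2\le6$. Let $\mathscr G_m$ be the event that:

- (i) $\Lambda_m\le\epsilon_0/2$;
- (ii) each queue receives at least $\alpha m$ tasks before slot $m$, and each type arrives at least $2\alpha m$ times in $[m,2m)$;
- (iii) $\sum_{t\in\mathcal J}\eta_t(\zeta_t-\gamma/4)\le(216/\gamma)\eta_m\log m$ for every interval $\mathcal J\subseteq[2m,8m]$.

Condition (i) fails with probability at most $\kappa/m$, by Lemma 2(a). Since $\mathbb P(A_{t,k}=1\mid\mathcal F_{t-1})\ge4\alpha$ and $\lambda_k\ge4\alpha$, Azuma's inequality shows that (ii) fails with exponentially small probability.

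For (iii), put $s_t=\gamma\eta_t/(72\eta_m)\le\gamma/72$. Hoeffding's lemma gives
$$\mathbb E[e^{s_t(\zeta_t-\gamma/4)}\mid\mathcal F_{t-1}]\le e^{18s_t^2-s_t\gamma/4}\le1.$$
By Markov's inequality, each of the at most $64m^2$ intervals fails with probability at most $m^{-3}$.

The rest of the proof is pathwise on $\mathscr G_m$, so it does not matter that $\Lambda_m$ depends on future samples. Claim 2 follows from (i) and Lemma 2(b).

**Accuracy of the indices in use.** Let $t\in[m,8m]$. By Lemma 2(b), every stream satisfies
$$n_t\ge\alpha m\quad\Longrightarrow\quad|\bar x_t-x|\le L(w_km)+\kappa m^{-1/2}\le\min\{\epsilon_0,\kappa\Lambda_m\}.\tag{5}$$
If slot $t$ is idle, (ii) shows that queue $a_t$ has already completed at least $\alpha m$ tasks. So (5) applies to its service stream.

If $t$ is not exploratory, each stream that it samples has $3b(n_t,w_kt)\le\epsilon_0/2$, and hence $|\bar x_t-x|\le\epsilon_0$. Thus, for non-exploratory $t\in[m,8m]$, every index that enters $\Psi_t(\cdot)$ is within $\epsilon_0$ of its mean. In particular,
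$$\|\omega_t\|\le2\epsilon_0,\qquad|\Psi_t(y)-\ell(X_t,c_t,a_t;y)|\le2r_{\max}\epsilon_0\quad\text{for all }y\in\mathcal Y.\tag{6}$$

**Tight streams.** Call chatbot stream $k$ *tight* if $p_ky_k^*\ge1$, and service stream $k$ *tight* if $\mu_ky_k^*=\nu^*$. We claim that every tight stream satisfies
$$y_k^*(\bar x_t-x)\le\kappa H_m\qquad\text{for all }t\in[2m,8m].\tag{7}$$
By Lemma 2(c), it suffices to prove this bound at a single slot $u\in[m,2m)$.

Consider a tight chatbot stream $k$. If $n_{2m}\ge\alpha m$, then (5) already gives (7). Otherwise, by (ii), at least $\alpha m$ slots $u\in[m,2m)$ have $X_u=k$ and $c_u=0$. One of them has $d_u\le H_m/\alpha$. At that slot $\bar p_{u,k}y_{u,k}\le1\le p_ky_k^*$, so
$$y_k^*(\bar p_{u,k}-p_k)\le\bar p_{u,k}(y_k^*-y_{u,k})\le d_u\le H_m/\alpha.$$

Now consider a tight service stream $k$. Any slot $u\in[m,2m)$ at which service stream $a_u$ has fewer than $\alpha m$ samples is not idle, so it increases that count. There are at most $K(\alpha m+1)\le m/2$ such slots. One of the remaining slots has $d_u\le2H_m$. At that slot, the scheduling rule and (5) give
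$$\bar\mu_{u,k}y_k^*\le\bar\mu_{u,a_u}y_{u,a_u}+d_u\le\bar\mu_{u,a_u}y^*_{a_u}+2d_u\le\nu^*+\kappa H_m.$$
Since $\nu^*=\mu_ky_k^*$, this proves (7).

**Drift on non-exploratory slots.** Let $t\in[2m,8m]$ be non-exploratory, and write $k=X_t$ and $a=a_t$. Then
$$\Psi_t(y^*)-\phi(k;y^*)=\big[c_t(1-\bar p_{t,k}y_k^*)+(p_ky_k^*-1)^+\big]+\big[\nu^*-\bar\mu_{t,a}y_a^*\big].$$
The first bracket is nonnegative if $c_t=0$. A bracket that uses a non-tight stream is at least $\Gamma-r_{\max}\epsilon_0\ge0$. A bracket that uses a tight stream is at least $-\kappa H_m$, by (7). The left side is also at least $-2r_{\max}\epsilon_0$, by (6). Combining these bounds with (4) gives
$$\Psi_t(y_t)-\Psi_t(y^*)\le\phi(X_t;y_t)-\phi(X_t;y^*)+e_m,\qquad e_m:=\min\{3r_{\max}\epsilon_0,\ \kappa H_m\}.$$
Apply (1) at $y_t$ and at $y^*$, and subtract. Using (3), (6) and the definition of $\zeta_t$, we obtain
$$\langle y_t-y^*,\xi_t\rangle\le d_t(\zeta_t-\gamma+2\epsilon_0)+e_m\le d_t(\zeta_t-3\gamma/4)+e_m.$$
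Put $\bar d=4(e_m+\eta_m)/\gamma$. If $d_t\ge\bar d$, then
$$d_{t+1}-d_t\le\frac{d_{t+1}^2-d_t^2}{2d_t}\le\eta_t\,\frac{\langle y_t-y^*,\xi_t\rangle+\eta_t}{d_t}\le\eta_t(\zeta_t-\gamma/2).\tag{8}$$

**Excursions.** In every slot, $|d_{t+1}-d_t|\le\sqrt2\eta_t$. So at each of the at most $\kappa\log m$ exploratory slots in $[2m,8m]$, the final bound in (8) holds after adding $\kappa\eta_m$.

Suppose that $d_t\ge\bar d$ throughout $[u,v)\subseteq[2m,8m]$. Summing, and using (iii) and $\eta_t\ge\eta_m/3$, gives
$$d_v-d_u\le\kappa\eta_m\log m-\frac\gamma{12}\eta_m(v-u).\tag{9}$$
For $[u,v)=[2m,4m)$, the right side tends to $-\infty$ with $m$, while the left side is at least $-\|r\|$. Hence some $u\in[2m,4m)$ has $d_u<\bar d$.

For $t\in[4m,8m]$, let $u<t$ be the last slot with $d_u<\bar d$. Applying (9) on $[u+1,t)$ gives
$$d_t\le\bar d+\kappa\eta_m\log m\le4e_m/\gamma+\kappa m^{-1/2}\log m.$$
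Since $4e_m/\gamma\le\min\{\delta/2,\kappa H_m\}$, Claim 1 follows.

Finally, for non-exploratory $t$, (4) and (6) give $\sigma_t(y_t)\le3r_{\max}\epsilon_0\le\Gamma/3$. The function $\sigma_t$ is $3$-Lipschitz, so $\sigma_t(y^*)\le\Gamma/3+3\delta<\Gamma$. This forces $\sigma_t(y^*)=0$, which is Claim 3. $\square$

### C.4 Proof of Proposition 4

By (3) and (4), $R_1(T)\le-\gamma\sum_{t\le T}\mathbb E[d_t]+\kappa\sqrt T$. By Lemmas 1 and 3 and Propositions 2 and 3,
$$R_1(T)\ge-R_2(T)-R_3(T)\ge-20\|r\|\sqrt T.$$
This proves the first bound. It also shows that $\mathbb E[H_m]\le\kappa/\sqrt m$.

Let $m$ run over the powers of two with $m\ge m_0$. The blocks $[4m,8m)$ cover all but a fixed number of initial slots, and $\mathcal O(\log T)$ of them meet $[1,T]$. Summing over those blocks, and using Lemma 4 and $d_t\le\|r\|$, gives
$$\mathbb E\Big[\max_{t\le T}\sqrt t\,d_t\Big]\le\kappa\log T+\kappa\sum_m\sqrt m\,\big(\mathbb E[H_m]+\mathbb P(\mathscr G_m^c)\big)\le\kappa\log T.\qquad\square$$

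### C.5 Proof of Theorem 2

Call a slot *bad* if it precedes the first block or lies in a block whose event $\mathscr G_m$ fails. Let $B$ be the number of bad slots up to $T+1$. Each block contributes at most $4m\cdot\kappa/m$ in expectation, so $\mathbb E[B]\le\kappa\log T$. We bound the last three terms of Lemma 1 at $y=y^*$.

**Suboptimal actions.** The value $\sigma_t(y^*)$ is bounded, and it vanishes unless $t$ is bad or exploratory. Hence $\sum_{t\le T}\mathbb E[\sigma_t(y^*)]\le\kappa\log T$.

**Cumulative imbalance.** Fix $k$ and put $z_t=y_{t,k}-y_k^*$. For $1\le u\le v\le T$,
$$\sum_{t=u}^v\sqrt t\,(z_{t+1}-z_t)=\sqrt v\,z_{v+1}-\sqrt u\,z_u-\sum_{t=u+1}^v(\sqrt t-\sqrt{t-1})z_t.$$
Consequently,
$$\Big|\sum_{t=u}^v\frac{y_{t+1,k}-y_{t,k}}{\eta_t}\Big|\le W:=\frac1{\|r\|}\Big(2\max_{t\le T+1}\sqrt t\,d_t+\sum_{t\le T}\frac{d_t}{\sqrt t}\Big).$$
Proposition 4 gives $\mathbb E[W]\le\kappa\log T$, where we apply its first bound on each dyadic interval of the last sum.

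The difference $\xi_{t,k}-(y_{t+1,k}-y_{t,k})/\eta_t$ lies in $[-1,1]$. It is positive only if $y_{t+1,k}=r_k$, and negative only if $y_{t+1,k}=0$. Moreover, $d_{t+1}<\Gamma$ unless slot $t+1$ is bad. By the definition of $\Gamma$,
$$\sum_{t=u}^v\xi_{t,k}\le W+B\quad\text{if }y_k^*<r_k,\qquad\sum_{t=u}^v\xi_{t,k}\ge-W-B\quad\text{if }y_k^*>0.\tag{10}$$

**Backlog.** Only types with $y_k^*<r_k$ contribute to this term. For them, (2) and (10) give $Q_{T+1,k}\le1+W+B$.

**Idleness.** Only types with $y_k^*>0$ contribute to this term. For them, Claim 2 of Lemma 4, (2) and (10) give
$$\frac{\mu_k}2\big(I_k(T)-B\big)\le\sum_{\substack{t\le T\text{ idle}\\a_t=k}}\bar\mu_{t,k}=Q_{\tau_k+1,k}-\sum_{t\le\tau_k}\xi_{t,k}\le1+W+B.$$

All three terms therefore have expectation at most $\kappa\log T$. $\square$

## Appendix D. Matching Lower Bounds

Let $J=\lfloor K/2\rfloor$. Partition the types into $2J$ groups, all singletons except for one group of two when $K$ is odd. Give each group arrival probability $1/(2J)$, split equally among its types. Arrange the groups in $J$ pairs. A vector $v\in\{1,2\}^J$ selects one *good* group from each pair, so the good types have total mass $1/2$.

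### D.1 Family A: Unknown Chatbot

Assume that all $r_k\ge2$, and let $\mu_k=7/8$. Let $p_k=p_+$ on good types and $p_k=p_-$ on the others, where $1/2\le p_-<p_+\le3/4$. Put $\Delta=p_+-p_-$. The *usage* of a set of types is the total chatbot spending on it. Let $U_+$ and $U_-$ be the usages of the good types and of the other types, and let $q_t=\sum_kQ_{t,k}$.

**The assumptions hold.** Taking $c\equiv1$ and $\rho=\lambda$ gives (A1) with $\varepsilon=3/(16K)$.

The vector with coordinates $y_k^*=1/p_+$ lies in $\mathcal Y$ and has $g(y^*)=1/(8p_+)$. Spending $1/(4p_+)$ on good types and nothing on the others is feasible for the static program and has this same cost. By weak duality, (A2) holds and $g^*=g(y^*)$.

The function $G$ of Appendix A.2 has slope $1/7$ just left of $7/(8p_+)$, and slope $\frac87(1-p_+/2)-1<0$ just right of it. So $G$ has a unique maximizer, and the argument there shows that the instance is regular.

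**An informed policy.** Serve any nonempty queue. Spend $1$ if the arrival is good and $q_t\ge2$, and spend $0$ otherwise. Then $\sigma_t(y^*)=0$ for all $t$, and only the first slot is idle.

When $q_t\ge2$, the backlog rises with probability at most $3/32$ and falls with probability at least $7/32$. Hence
$$\mathbb E[2^{q_{t+1}}]\le\tfrac{63}{64}\mathbb E[2^{q_t}]+4.$$
This gives $\mathbb E[2^{q_t}]\le256$, and $\mathbb E[q_t]\le8$ by Jensen's inequality. By Lemma 1, the optimal cost is at most
$$Tg^*+\frac7{8p_+}+8\Big(r_{\max}-\frac1{p_+}\Big)\le Tg^*+8r_{\max}.$$

**An arbitrary policy.** Both $1-p_-/p_+$ and $r_k-1/p_+$ are at least $\Delta$. So Lemma 1 gives
$$R_T+8r_{\max}\ge\Delta\,\mathbb E[U_-+q_{T+1}].\tag{11}$$
The queue dynamics give $\mathbb E[q_{T+1}]\ge T/8-\frac34\mathbb E[U_++U_-]$. Multiplying this by $2/3$ and using $q_{T+1}\ge0$ in (11), we obtain
$$R_T+8r_{\max}\ge\Delta\Big(\frac T{12}-\frac12\mathbb E[U_+-U_-]\Big).\tag{12}$$

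### D.2 Family B: Unknown Service Rates

Assume that all $r_k=r_{\max}$, and let $p_k=\min\{1/2,1/r_{\max}\}$. Let $\mu_k=1/4$ on good types and $\mu_k=1/4-\Delta$ on the others, where $\Delta\le1/8$. The *usage* of a set of types is now the number of non-idle service slots devoted to it. Define $U_+$ and $U_-$ accordingly.

**An informed policy.** Never use the chatbot, and serve a good type whenever possible. Away from zero, the backlog of good types rises with probability $3/8$ and falls with probability $1/8$. It therefore returns from one to zero with probability $1/3$. Each stay at zero lasts two slots on average, so the expected total time at zero is at most three. Hence the optimal cost is at most $r_{\max}(3T/4+1)$.

**An arbitrary policy.** Since $r_{\max}p_k\le1$,
$$\mathbb E[C_T]\ge r_{\max}\Big(T-\tfrac14\mathbb E[U_+]-\big(\tfrac14-\Delta\big)\mathbb E[U_-]\Big).$$
Using $U_++U_-\le T$ twice gives
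$$R_T+r_{\max}\ge r_{\max}\Delta\big(T-\mathbb E[U_+]\big)\ge\frac{r_{\max}\Delta}2\big(T-\mathbb E[U_+-U_-]\big).\tag{13}$$

### D.3 Proof of Theorem 3

**Parts (a) and (b).** Put $N=T/(2J)\ge1$ and $\Delta=1/(2160\sqrt N)$. In Family A, take $p_-=1/2$.

Let $U_S$ be the usage of group $S$, and let $N_S$ be its number of arrivals. The latter is binomial with mean $N$. In Family A, $U_S\le N_S$. In Family B, $U_S$ is at most a sum of $N_S$ independent geometric service times, each with mean at most $8$ and variance at most $64$. In both families, for every $v$,
$$\mathbb E_v[U_S]\le8N,\qquad\mathbb E_v[U_S^2]\le64\,\mathbb E[N_S^2+N_S]\le192N^2.$$

Let $v'$ differ from $v$ only in the pair containing $S$. For the parameters in use, the Bernoulli divergence satisfies
$$\mathrm{kl}(x,x')\le\frac{(x-x')^2}{x'(1-x')}\le10\Delta^2.$$
Convexity also gives $\mathrm{kl}(cx,cx')\le c\,\mathrm{kl}(x,x')$ for $c\in[0,1]$. By the chain rule, the laws of the histories satisfy $\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le160\Delta^2N$.

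Cauchy–Schwarz and the inequality $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ now yield
$$|\mathbb E_vU_S-\mathbb E_{v'}U_S|\le\sqrt{2\big(\mathbb E_vU_S^2+\mathbb E_{v'}U_S^2\big)\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})}\le360\,\Delta N^{3/2}.$$
Group $S$ is good in exactly one of $v$ and $v'$. Averaging over $v$ and summing over the $2J$ groups gives
$$2^{-J}\sum_v\mathbb E_v[U_+-U_-]\le2J\cdot180\,\Delta N^{3/2}=\frac T{12}.$$
So in each family, some $v$ has $\mathbb E_v[U_+-U_-]\le T/12$. Since $2J\ge2K/3$, we have $\Delta T/24\ge10^{-5}\sqrt{KT}$. Parts (a) and (b) follow from (12) and (13).

**Part (c).** Let $S_1$ contain one group from each pair, and let $S_2$ be its complement. Set $\mu_k=7/8$ for all $k$ and $p_k=5/8$ on $S_1$. On $S_2$, set $p_k=1/2$ in $\theta$ and $p_k=3/4$ in $\theta'$. Both instances belong to Family A, with $\Delta=1/8$.

Let $U_1,U_2$ be the usages of $S_1,S_2$, and let $\mathcal E=\{U_2\ge T/12\}$. By (11), both $\mathbb E_\theta[U_2]$ and $\mathbb E_{\theta'}[U_1+q_{T+1}]$ are $\mathcal O(T^\beta)$. Under $\theta'$,
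$$q_{T+1}\ge T/8-\tfrac58U_1-\tfrac34U_2-|M_T|,$$
where $M_T$ is the martingale of centered chatbot and service outcomes, and $\mathbb E|M_T|\le\sqrt T$. On $\mathcal E^c$ this gives $q_{T+1}+U_1+|M_T|\ge T/16$. By Markov's inequality,
$$\mathbb P_\theta(\mathcal E)+\mathbb P_{\theta'}(\mathcal E^c)=\mathcal O(T^{\beta-1}).$$
The Bretagnolle–Huber inequality [9, Theorem 14.2] states that the left side is at least $\frac12e^{-\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})}$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\mathrm{kl}(\tfrac12,\tfrac34)\,\mathbb E_\theta[U_2]\le\mathbb E_\theta[U_2].$$
Hence $\mathbb E_\theta[U_2]\ge(1-\beta)\log T-\mathcal O(1)$, and (11) completes the proof. $\square$
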